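# A Short Proof of the 17/12-Approximation for a Smallest 2-Edge Connected Spanning Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheriyan, Sebő and Szigeti proved the following theorem:

> In a simple 2-edge connected graph with $n$ nodes and $m$ edges, a 2-edge connected spanning subgraph with at most $\frac{17}{12}$ times the minimum number of edges can be found in time $O(nm)$.

Their proof rests on Frank's theorem on ear decompositions with fewest even ears. We obtain the same ratio and running time by an elementary argument, whose only imported tool is the classical algorithm for a maximum 2-matching. The subgraph is grown ear by ear along the paths and cycles of the 2-matching, and no ear is changed once it is chosen.

## 1 Introduction

Let $G=(V,E)$ be a simple 2-edge connected graph with $n$ nodes and $m$ edges. We seek a 2-edge connected spanning subgraph (2-ECSS) with few edges, and write $\varepsilon(G)$ for the fewest possible. A 2-ECSS grown from one node by adding $k$ ears has $n-1+k$ edges. If every ear brings a new node, then $k<n\le\varepsilon(G)$, which gives the ratio 2. To reach $\frac{17}{12}$, one has to use fewer ears.

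Khuller & Vishkin [8] obtained the ratio $\frac32$ by depth-first search. Two lines of work have gone further.

The first starts from Frank's theorem [3] on minimizing the number of even ears. Cheriyan, Sebő & Szigeti [2, Theorem 4.3] combine it with two theorems on factor-critical graphs, and then rearrange the ears, to get $\frac{17}{12}$ in time $O(nm)$. Sebő & Vygen [10] add an optimization of the short ears and get $\frac43$ in time $O(n^3)$.

The second line starts from a smallest spanning subgraph of minimum degree at least two. It reduces the input to a restricted class of graphs and then repairs this subgraph by edge exchanges. This gives $\frac43$ (Vempala & Vetta [11]; Hunkenschröder, Vempala & Vetta [6]). Stronger starting subgraphs and longer analyses give $\frac54$ [1] and, most recently, any ratio above $\frac{59}{48}$ [7, 9].

Our aim is a simpler proof of the theorem of [2], not a better ratio. We compute a maximum 2-matching and grow ears that follow its components. Each cycle of the 2-matching is then responsible for at most two ears, and each path for about one ear per three nodes. One proposition with three cases finds the next ear, and a count finishes the proof. We need neither Frank's theorem nor factor-critical graphs. There is no reduction beyond splitting into blocks, and no chosen edge is ever discarded.

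Several ideas are borrowed. The first of our two lower bounds is that of [6, 11]. Charging the cost to the components of a starting subgraph, and saving an edge on a short cycle, come from the same line of work, and the strategy of growing a single component appears in [1]. The second lower bound is a special case of one due to Garg, Santosh & Singla [5]. The last detour in Proposition 4.2 is a relative of the ear splicing in [2].

Section 2 fixes the terminology, and Section 3 proves the two lower bounds. Section 4 has the algorithm and the main result, Theorem 4.3. Section 5 comments on the scope of the argument.

**Reduction to Blocks.**

Every cycle of $G$, and every path between two nodes of one block, lies within a block. Hence an edge set forms a 2-ECSS of $G$ exactly when it forms a 2-ECSS in each block. The blocks can be found in linear time, and none is a single edge. As in [2], we treat them separately, and assume from now on that $G$ is 2-node connected with $n\ge3$.

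## 2 Preliminaries

Let $S$ be a nonempty set of nodes. An *ear* of $S$ is either a path of at least two edges that meets $S$ exactly in its two ends, or a cycle that meets $S$ in exactly one node. Its nodes outside $S$ are *internal*.

Adding an ear of $S$ to a 2-edge connected graph on $S$ (possibly a single node) preserves 2-edge connectivity, because the new edges lie on a cycle. An ear has one more edge than it has internal nodes. So if we start from one node and reach all of $V$ with $k$ ears, we get a 2-ECSS $(V,E')$ with

$$|E'|=n-1+k. \tag{1}$$

A *2-matching* is a set $M\subseteq E$ with at most two edges at each node. Finding a largest one reduces to ordinary maximum matching. We use the following time bound.

**Theorem 2.1 (see Gabow [4])** *A 2-matching of maximum cardinality can be found in time $O(nm)$.*

Fix a maximum 2-matching $M$. The components of $(V,M)$ are cycles and paths, which we call *$M$-cycles* and *$M$-paths*. An $M$-path may be a single node, which is then its only end. A *path node* is a node on an $M$-path.

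## 3 The 2-Matching and Two Lower Bounds for $\varepsilon$

Let $p$ be the number of $M$-paths, so that $|M|=n-p$. Call a 4-cycle *separating* if it has two nodes whose deletion from $G$ leaves at least three components. Let $q$ be the number of $M$-cycles that are separating 4-cycles.

**Proposition 3.1** *$\varepsilon(G)\ge n+p$ and $\varepsilon(G)\ge n+q$.*

**Proof:** Let $F$ be the edge set of an optimal 2-ECSS. Call $\deg_F(v)-2\ge 0$ the excess of $v$. The excesses add up to $2|F|-2n$.

At each node, mark as many incident edges of $F$ as its excess. The unmarked edges form a 2-matching, so $n-p\ge |F|-(2|F|-2n)$. This is the first bound.

If $G-\{a,c\}$ has at least three components, then each of them sends at least two edges of $F$ to $\{a,c\}$. So $a$ and $c$ have total excess at least 2. There are $q$ disjoint such pairs, hence $2|F|-2n\ge2q$. $\square$

## 4 Approximating $\varepsilon$ via the 2-Matching

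The set $S$ of nodes reached by the algorithm will have the following property.

**Property ($*$)** *$S$ is nonempty, it contains every $M$-cycle that it meets, and its nodes on any $M$-path are consecutive.*

Given such a set, call the components of $(V,M)-S$ *pieces*. A piece is a whole $M$-cycle, a whole $M$-path, or a *tail*: the part of an $M$-path on one side of $S$. The *first node* of a tail is the one joined to $S$ by an edge of $M$.

A path or an ear *respects* a piece if it avoids the piece, or if its nodes in the piece are consecutive along the piece and, in the case of a tail, include the first node.

Fix a piece $Q$. A *link* is a path of at least one edge from a node of $Q$ to a node of $Q\cup S$, with no other node in $Q\cup S$. An *exit* is a link that ends in $S$.

**Lemma 4.1** *A link $L$ can be rerouted in time $O(m)$ into a link that has the same first edge, respects every piece other than $Q$, and ends either where $L$ does or in $S$.*

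**Proof:** Walk along $L$. On entering a piece $Q'\ne Q$, do the following. If $Q'$ is a tail, follow it to its first node, step into $S$, and stop. Otherwise follow $Q'$ to the last node of $L$ that lies in $Q'$, and resume $L$ from there. No such piece is entered twice, so the result is a link with the stated properties. $\square$

**Proposition 4.2** *Let $S\neq V$ have property ($*$). In time $O(m)$ one can find a piece $Q$ and an ear $P$ of $S$ such that $P$ meets $Q$, $P$ respects every piece, and:*

*(a) if $Q$ has at most two nodes, or is a triangle or a nonseparating 4-cycle, then $P$ contains all nodes of $Q$;*

*(b) if $Q$ is a path, then the internal nodes of $P$ include three path nodes, or an end of the $M$-path containing $Q$.*

**Proof:** Choose a piece $Q$ that has a neighbour in $S$, taking a cycle if possible. Choose an edge $sa$ with $s\in S$ and $a\in Q$, where $a$ is the first node if $Q$ is a tail. Every link chosen below is understood to be rerouted by Lemma 4.1. We write $Q[u,v]$ for a path from $u$ to $v$ along $Q$.

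*Case 1: $Q$ is the single node $a$.* Since $G-sa$ is connected, there is an exit $R$ whose first edge is not $as$. Take $P=sa+R$. Its internal node $a$ is an end of an $M$-path, so (a) and (b) hold.

In the other two cases $Q$ has at least two nodes. Since $G-a$ is connected, there is an exit $R$ from some node $x\ne a$ of $Q$. The ear

$$P_0=sa+Q[a,x]+R$$

respects every piece.

*Case 2: $Q$ is a cycle.* If one of the two neighbours of $a$ along $Q$ has an exit, choose it as $x$ and let $Q[a,x]$ go the long way round. Then $P=P_0$ contains all nodes of $Q$. This always applies to a triangle. If $Q$ has five or more nodes, or is a separating 4-cycle, then (a) demands nothing and any $P_0$ will do.

There remains a nonseparating 4-cycle $Q=abcd$ in which neither $b$ nor $d$ has an exit, so $x=c$. In $G-\{a,c\}$, neither $b$ nor $d$ can reach $S$. As this graph has at most two components, $b$ and $d$ lie in one component $K$, which is disjoint from $S$. Take a link $L$ from $b$ to $d$. It still ends at $d$ after rerouting, because $b$ has no exit.

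Now $L$ lies inside $K$ and $R$ lies outside $K$. Every piece other than $Q$ is connected and avoids $a$ and $c$, so none meets both $L$ and $R$. Hence

$$P=sa+ab+L+dc+R$$

is an ear that respects every piece and contains all nodes of $Q$.

*Case 3: $Q$ is a path with at least two nodes.* Let $b$ be the node after $a$ on $Q[a,x]$. Our ear will contain $a$ and $b$, which gives (a). By the choice of $Q$, no cycle piece has a neighbour in $S$, so the last internal node of $P_0$ is a path node. If that node is not $b$, or if $b$ is an end of its $M$-path, then $P=P_0$ satisfies (b).

Otherwise $b$ has a neighbour $s'\in S$, and $b$ is neither an end of its $M$-path nor the first node of a tail. So $Q-b$ consists of two nonempty paths $A$ and $B$, with $a\in A$. Since $G-b$ is connected, there is a link $L$ from a node $y\in B$ to a node $z\in A\cup S$. Take

$$P=\begin{cases} sa+Q[a,y]+L & \text{if } z\in S,\\[2pt] s'b+Q[b,y]+L+Q[z,a]+as & \text{if } z\in A.\end{cases}$$

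The nodes of $P$ in $Q$ are those of $Q[a,y]$ in the first case and those of $Q[z,y]$ in the second. They are consecutive and include the three path nodes $a,b,y$. So $P$ respects every piece and satisfies (b).

Each case takes a constant number of graph searches and reroutings. In Case 2, the only pair of nodes that needs testing for separation is $\{a,c\}$. $\square$

**The algorithm.** Compute $M$, and start with $S$ consisting of one arbitrary node. Alternate the following two steps until $S=V$. Whenever an ear is added, its internal nodes join $S$.

1. For each $M$-cycle that is partly but not wholly in $S$, add the ear that runs along the cycle through its remaining nodes. Call this a *closing ear*.
2. Add the ear $P$ of Proposition 4.2. Say that $P$ is *chosen for* the component of $(V,M)$ that contains $Q$.

The ears of Step 2 respect every piece. So the nodes of $S$ on each component of $(V,M)$ always remain consecutive. Therefore Step 1 is well defined, and after it $S$ has property ($*$), as Step 2 requires.

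**Theorem 4.3** *Let $G=(V,E)$ be a simple 2-edge connected graph. The algorithm, applied to each block, finds in time $O(nm)$ a 2-ECSS $(V,E')$ with $|E'|\le\frac{17}{12}\,\varepsilon(G)$.*

**Proof:** We may assume that $G$ is a single block. After $M$ is computed there are at most $n$ rounds, each taking time $O(m)$. It remains to bound the number $k$ of ears.

Each ear distributes a charge of 1. A closing ear, or an ear chosen for an $M$-cycle, charges that cycle. An ear chosen for an $M$-path charges $\frac13$ to each of three internal path nodes, if it has three. Otherwise, by (b), one of its internal nodes is an end of that $M$-path, and it charges 1 to this end. No node is charged twice, since no node is internal to two ears.

Consider an $M$-cycle with $j$ nodes. It is completed as soon as $S$ meets it, so it is charged by at most one chosen ear and at most one closing ear. By (a), a triangle or a nonseparating 4-cycle is not charged by both. Its charge is therefore at most

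- $1\le\frac{5j}{12}$ if it is a triangle or a nonseparating 4-cycle,
- $2\le\frac{5j}{12}$ if $j\ge5$,
- $2=\frac{5j+4}{12}$ if it is a separating 4-cycle.

Consider an $M$-path with $j$ nodes, of which $t\le2$ are charged 1. If $j\le2$ then $t\le1$, because by (a) the first ear chosen for this path takes all of its remaining nodes. So $8t\le j+13$ in every case, and the total charge on the path is at most

$$t+\frac{j-t}{3}=\frac{4j+8t}{12}\le\frac{5j+13}{12}.$$

Summing over the components of $(V,M)$ gives $k\le(5n+13p+4q)/12$. By (1) and Proposition 3.1,

$$|E'|<n+k\le\frac{13}{12}(n+p)+\frac{4}{12}(n+q)\le\frac{17}{12}\,\varepsilon(G). \qquad\square$$

## 5 Conclusions

The construction and the count never use the fact that $M$ is maximum. In a simple 2-node connected graph, they turn any 2-matching with $p$ paths and $q$ separating 4-cycles into a 2-ECSS with fewer than $(17n+13p+4q)/12$ edges. Matching theory is needed only to find an $M$ with $n+p\le\varepsilon(G)$.

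Theorem 4.3 is the main theorem of [2] in full, including the running time. That paper also shows that $\varepsilon(G)$ is at most $\frac{17}{12}$ times the value of the linear programming relaxation by cut constraints, a factor later improved to $\frac43$ in [10]. We do not reprove this further result, since Proposition 3.1 compares $n+p$ only with the integer optimum.
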